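# Randomization does not restore the conjugate gradient rate under a pointwise condition number: the dimension-free exponent is 3/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a quadratic with condition number $K$, the conjugate gradient (CG) method halves the optimality gap in $O(\sqrt K)$ steps. We study smooth strongly convex functions whose Hessian has condition number at most $K$ at each point, while the global condition number $\kappa$ may be larger. We construct one such function, fixed in advance, on which every method that moves in the span of its gradients needs $c\min\{K^{3/5},\kappa^{1/2}\}/\log^9K$ evaluations to halve the gap. After a random rotation, the same bound holds with probability $0.99$ for every randomized method, even one that receives derivatives of all orders. The dimension is finite but extremely large. We also give a method that, knowing $K$ and $\kappa$, halves the gap in $O(K^{3/5}\log^{10}\kappa)$ evaluations. Hence the dimension-free randomized complexity is $\min\{K^{3/5},\kappa^{1/2}\}$ up to powers of $\log\kappa$.

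**Mathematics subject classification:** 90C25, 90C60, 65K05.

**Keywords:** unconstrained optimization, spectral conjugate gradient method, pointwise condition number, randomized methods, oracle complexity

## 1. Introduction

Fitting a regression model often amounts to minimizing a smooth convex loss. For least squares the loss is quadratic, and the cost of the CG method [1] grows only as the square root of the condition number. A long line of work, including [2–5], adapts this method to the general problem

$$\min_{x\in\mathbb R^n}f(x).\tag{1}$$

With $g_k=\nabla f(x_k)$ and $d_1=-g_1$, a spectral CG method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}.\tag{2}$$

Novkaniza, Malik, Sulaiman and Aldila [5] combined a numerator of Jian et al. [3] with a denominator of Zheng and Shi [4]. With $q_{k-1}=g_k-g_{k-1}$, their FMSD parameter is

$$\beta_k=\frac{\|g_k\|^2-(g_k^Td_{k-1})^2/\|d_{k-1}\|^2}{\max\{\mu\|d_{k-1}\|\|q_{k-1}\|,\ d_{k-1}^Tq_{k-1}\}}.\tag{3}$$

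They proved descent and global convergence under the Wolfe conditions, without a rate.

The denominator in (3) tests the inequality

$$(\nabla f(x)-\nabla f(y))^T(x-y)\ge\mu\|\nabla f(x)-\nabla f(y)\|\,\|x-y\|.\tag{4}$$

By the Kantorovich inequality, a positive definite matrix $A$ with condition number at most $K$ satisfies $s^TAs\ge\mu\|s\|\|As\|$ for $\mu=2\sqrt K/(K+1)$. Integrating along a segment gives (4) as soon as each Hessian, taken by itself, has condition number at most $K$. The test therefore cannot distinguish such a function from a quadratic. This suggests asking whether any method can minimize it at the CG rate.

For $\kappa\ge K\ge2$, let $\mathcal F(K,\kappa)$ consist of the $C^\infty$ functions, in any finite dimension, with

$$\mathrm{Id}\preceq\nabla^2f(x)\preceq\kappa\,\mathrm{Id},\qquad \lambda_{\max}(\nabla^2f(x))\le K\lambda_{\min}(\nabla^2f(x))\quad\text{for all }x.\tag{5}$$

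Condition (4) is known in quasiconformal analysis as $\delta$-monotonicity [6]. The best complexity bounds we know for (5) are inherited from other classes. Nesterov's method [7] halves the gap in $O(\sqrt\kappa)$ steps. The normalized gradient method, analyzed by Shor and Goffin under an angle condition [8], takes $O(K)$ steps up to logarithms. Quadratics give the lower bound $\Omega(\sqrt K)$ [7, 9].

Guille-Escuret et al. [10] ruled out acceleration when secant inequalities are assumed only between a point and the minimizer, but their class contains nonconvex functions. Other models of varying curvature [11, 12] bound the largest eigenvalue without relating it to the smallest.

Our main result, Theorem 3.3, shows that in sufficiently high dimension randomized methods need $c\min\{K^{3/5},\kappa^{1/2}\}/\log^9K$ evaluations on $\mathcal F(K,\kappa)$. Theorem 4.4 shows that the exponent $3/5$ is sharp.

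Randomization is a real obstacle here. By (5), $\|\nabla^2f\|\le K\,u^T\nabla^2f\,u$ for every unit vector $u$. Thus the whole Hessian is moderate at most points of any segment with moderate secant curvature, and a method can reach such points by sampling. A hard function cannot be sharply curved everywhere. Against a randomized method, it also cannot wait for the queries before deciding where to be sharply curved.

We overcome this by making the unknown $x$ a random variable, which enters the objective both directly and through a Gaussian variable $Sx$ on the same probability space. Wherever one gradient would otherwise reveal too much, the Gaussian term supplies curvature in all directions at once.

The smoothing starts from the Rockafellar–Uryasev formula for conditional value-at-risk [13]. The final random rotation is a standard device [14, 15], but applying it to our function requires a separate construction.

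Section 2 builds the function on a Hilbert space. Section 3 passes to finite dimension and proves the lower bound. Section 4 gives the matching method, and Section 5 returns to CG methods and regression.

## 2. Proposed function and its analysis

In Sections 2 and 3, $N$ is a sufficiently large integer and

$$\alpha=N^{-3},\qquad\tau=N^{-2},\qquad J=\lceil\log_2N\rceil.$$

Unsubscripted $c$ and $C$ denote positive absolute constants. For $\delta>0$ define

$$m(v,\delta)=\max_{0\le w\le1}\{wv+\delta w(1-w)\}.\tag{6}$$

This function is jointly convex. The maximizer $w$ is $(1+v/\delta)/2$ clipped to $[0,1]$, and $\partial_vm=w$, $\partial_\delta m=w(1-w)$. Also $v_+\le m(v,\delta)\le(v+\delta)_+$.

On $[\alpha,\tau]$ define $\Psi$ by $\Psi(\alpha)=0$ and $\Psi'(\delta)=0.02\,(1+\ln(\tau/\delta)/\ln N)$. Then $0.02\le\Psi'\le0.04$ and $\Psi''=-0.02/(\delta\ln N)$.

For a square integrable random variable $P$, put

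$$\Theta(P)=\min\Big\{\sum_{l=1}^J2^{-l}\Big[lc_l+\frac1\alpha\mathbb E\,m(P-c_l,\delta_l)\Big]+\sum_{l=1}^{J-1}2^{-l}\big[0.06(\delta_l+c_{l+1}-c_l)_+-\Psi(\delta_l)\big]\Big\}.\tag{7}$$

The minimum is over thresholds $c_l\in\mathbb R$ and widths $\delta_l\in[\alpha,\tau]$, with $\delta_J=\alpha$. Thus $\Theta$ is a smoothed average over the upper tail of $P$, and its smoothing widths adapt to $P$.

The expression in braces is jointly convex and continuous. It is coercive in the thresholds, locally uniformly in $P$. Hence $\Theta$ is convex. Since $-\Psi$ is strictly convex, the optimal widths are unique, and by compactness they depend continuously on $P$. So does

$$M=M(P)=\max_l\frac{2^{-l}}{\alpha\delta_l}\le N^6.$$

**Lemma 2.1.** *The functional $\Theta$ is differentiable. Fix $P$ and write $\mathrm{Rem}(Q)=\Theta(P+Q)-\Theta(P)-\mathbb E[\nabla\Theta(P)Q]$.*

1. *$\nabla\Theta(P)=\varphi(P)$ for a bounded continuous function $\varphi$ depending on $P$. There is $c_*$ such that $\varphi=0$ on $(-\infty,c_*-\alpha]$ and $\Pr(P\ge c_*)\le2(J+1)\alpha$.*
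2. *$\mathrm{Rem}(Q)\le\frac12\min\{JM,N^6\}\,\mathbb EQ^2$.*
3. *If $M>N^5$, there is an open interval $I$ with*
$$|I|\le2\tau,\qquad\Pr(P\in I)\ge\alpha/13,\qquad\Pr(P\ge\sup I)\le(J+1)\alpha,\tag{8}$$
*such that every square integrable $Q$ satisfies*
$$\liminf_{t\to0}\frac{\mathrm{Rem}(tQ)}{t^2}\ge\frac{\alpha M}{800J}\operatorname{Var}(Q\mid P\in I).$$

*Proof:* Fix a minimizer in (7). Let $w_l$ be the maximizer in (6) at $(P-c_l,\delta_l)$, and put $I_l=(c_l-\delta_l,c_l+\delta_l)$. The derivative $\partial_vm$ is $1/(2\delta)$-Lipschitz in $v$. Keeping the thresholds and widths fixed therefore gives the quadratic upper bound of item 2, with $\varphi(P)=\alpha^{-1}\sum_l2^{-l}w_l$. By convexity, $\Theta$ is differentiable with this gradient.

The optimality conditions provide subgradients $\nu_l\in[0,0.06]$ of the penalty terms. Here $\nu_l=0$ if $c_{l+1}<c_l-\delta_l$, and $\nu_l=0.06$ if $c_{l+1}>c_l-\delta_l$. With $\nu_0=\nu_J=0$, the conditions imply

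$$\mathbb Ew_l=\alpha(l-\nu_l+2\nu_{l-1})\le(J+1)\alpha,\tag{9}$$

$$\frac1\alpha\mathbb E[w_l(1-w_l)]+\nu_l\ \begin{cases}\le0.04&\text{if }\delta_l>\alpha,\\ \ge0.02&\text{if }l<J\text{ and }\delta_l<\tau.\end{cases}\tag{10}$$

Let $c_*=\min_lc_l$. If $\delta_l>\alpha$, then $\nu_l<0.06$, so $c_l-\delta_l\ge c_{l+1}$. Hence $c_l-\delta_l\ge c_*-\alpha$ for every $l$. Since $w_l\ge1/2$ on $\{P\ge c_l\}$, (9) gives item 1.

Now let $M>N^5$ be attained at $l$. Then $l<J$ and $\delta_l<\tau$. We find an index $j$ with

$$\Pr(P\in I_j)\ge\alpha/13,\qquad2^{-j}/(\alpha\delta_j)\ge M/2.$$

- **Case 1:** $\nu_l=0$. By (10), $\Pr(P\in I_l)\ge0.08\alpha$. Take $j=l$.
- **Case 2:** $\nu_l>0$, so $c_{l+1}\ge c_l-\delta_l$. When $P$ lies above $I_l$, we have $w_l=1$. When it lies below $I_l$, we have $w_{l+1}\le1/2$. Thus (9) gives
$$0.82\alpha\le\mathbb E(w_{l+1}-w_l)\le\Pr(P\in I_l)+2\mathbb E[w_{l+1}(1-w_{l+1})].$$
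If $\Pr(P\in I_l)\ge\alpha/2$, take $j=l$. Otherwise the last expectation is at least $0.16\alpha$. Then $\delta_{l+1}=\alpha\le\delta_l$ by (10), and $\Pr(P\in I_{l+1})\ge0.64\alpha$. Take $j=l+1$.

The interval $I=I_j$ satisfies (8). For small $\epsilon>0$, the event $A=\{\epsilon\le w_j\le1-\epsilon,\ |Q|\le1/\epsilon\}$ has probability $p\ge\alpha/14$. Put

$$V=\operatorname{Var}(Q\mid A),\qquad s=\frac{\alpha}{200p\ln N}\le\frac18,\qquad Z=\frac s{\delta_j}(Q-\mathbb E[Q\mid A])\mathbf 1_A.$$

Let $\delta_j+\Delta$ be the optimal $j$th width for $P+tQ$. For small $t$ it is at most $2\delta_j$, and $w_j+tZ\in[0,1]$.

Bound (7) at $P+tQ$ from below as follows. In (6), use the weights $w_l$ for $l\ne j$ and $w_j+tZ$ for $l=j$. Linearize the other terms at the minimizer for $P$, keeping the quadratic remainder of $-\Psi(\delta_j)$. By optimality, the terms linear in the changes of thresholds and widths have a nonnegative sum. Also $\mathbb EZ=0$, and $P-c_j+\delta_j(1-2w_j)=0$ on $A$. We obtain

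$$\begin{aligned}2^j\alpha\,\mathrm{Rem}(tQ)&\ge t^2\mathbb E[ZQ]+t\Delta\,\mathbb E[Z(1-2w_j)]-2t^2\delta_j\mathbb EZ^2+\frac{\alpha\Delta^2}{200\delta_j\ln N}\\&\ge\frac{sp}{\delta_j}\Big[(1-2s)Vt^2-|t\Delta|\sqrt V+\Delta^2\Big]\ge\frac{spVt^2}{2\delta_j}.\end{aligned}$$

Hence $\mathrm{Rem}(tQ)\ge\alpha MVt^2/(800J)$ for small $t$. Letting $\epsilon\to0$ proves item 3. ∎

We now define the function. Let $\Omega=[0,1]\times\mathbb R^{\mathbb N}$ have independent coordinates $b,\xi_1,\xi_2,\dots$, where $b$ is uniform and the $\xi_i$ are standard normal. Let $H=L^2(\Omega)$, fix an orthonormal basis $(\phi_i)$ of $H$, and put

$$Sx=\sum_i\langle x,\phi_i\rangle\xi_i.$$

Then $S:H\to H$ is a linear isometry. The variables $Sx$, $x\in H$, are jointly Gaussian and independent of $b$.

Let $\gamma$ be an additional independent variable with density $\varrho$ proportional to $e^{-4J|\gamma-10|}$ on $[9,11]$. For $x\in H$ define

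$$y_x=b+\frac{Sx}J,\qquad P_x=y_x+\gamma x,\qquad f_0(x)=\frac12\|x\|^2+\Theta(P_x).\tag{11}$$

Note that $\|P_x-P_{x'}\|_{L^2}\le12\|x-x'\|$.

**Lemma 2.2.** *Suppose that $P_x$ and $I$ satisfy (8). Then every unit vector $u\in H$ satisfies*

$$\operatorname{Var}(Su/J+\gamma u\mid P_x\in I)\ge cJ^{-10}N^{-2}.$$

*Proof:* For $\omega\in\Omega$, let $B_\omega$ be the interval of those $\gamma\in[9,11]$ for which $P_x\in I$. Then $p:=\Pr(P_x\in I)=\mathbb E\,\varrho(B_\omega)$, where $\varrho(B)=\int_B\varrho$. Put $\ell=10^{-3}J^{-2}$.

First suppose $0<|B_\omega|<\ell$, so that $x(\omega)\ne0$. Let $B'$ be the adjacent interval of length $1/(4J)$ on the side where $P_x$ increases. If $B'\subset[9,11]$, then $P_x\ge\sup I$ on $B'$, and $\varrho(B_\omega)\le4e^2J\ell\,\varrho(B')$. Otherwise $B_\omega$ lies within $1/(2J)$ of an endpoint of $[9,11]$, and $\varrho(B_\omega)\le e^{-4J}$. So the short intervals contribute at most

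$$4e^2J\ell(J+1)\alpha+e^{-4J}\le\alpha/26$$

to $p$.

If $|B_\omega|\ge\ell$, then $|x(\omega)|\le2\tau/\ell$. Thus $y_x(\omega)$ lies in a fixed interval $I'$ of length at most $46\tau/\ell$. Fix $a\in\mathbb R$, and put $v=Su/J-a$ and $\Delta=\alpha\ell/(2400J\tau)$. Conditioning on the $\xi_i$ and using the uniform law of $b$ gives

$$\Pr(y_x\in I',\ |v|\le\Delta)\le|I'|\,J\Delta\le\alpha/52.$$

Consequently the points $\omega$ with $|B_\omega|\ge\ell$ and $|v(\omega)|>\Delta$ contribute at least $p/4$ to $p$.

For such a point, divide $B_\omega$ into intervals with lengths in $[\ell,2\ell]$. On each of them, $\varrho$ varies by a factor of at most $e$. Minimizing over the number $u(\omega)$ shows that the uniform average of $(v+\gamma u)^2$ on each is at least $v^2\ell^2/(12\cdot121)$. Therefore

$$\mathbb E[(v+\gamma u)^2\mid P_x\in I]\ge c\ell^2\Delta^2.$$

This holds for every $a$, and $\alpha/\tau=1/N$. ∎

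**Proposition 2.3.** *There are $K_0=CJ^{12}N^5$, $\kappa_0=CN^6$ and a continuous $\lambda:H\to[1,N]$ with the following property. The gradient of $f_0$ is Lipschitz, and along every line with unit direction,*

$$\lambda\le f_0''\le\bar\lambda:=\min\{K_0\lambda,\kappa_0\}\quad\text{almost everywhere}.\tag{12}$$

*Moreover, $\bar\lambda\ge N$.*

*Proof:* Put $\lambda(x)=\max\{1,\ cM(P_x)/(J^{11}N^5)\}$ with $c\le1$ small. If $M\le N^5$, the lower bound comes from $\frac12\|x\|^2$. Otherwise it follows from Lemma 2.1(3) and Lemma 2.2. Lemma 2.1(2) gives the upper bound $1+144\min\{JM,N^6\}$. Together with convexity, it also gives the Lipschitz property. ∎

Next we bound what a gradient reveals. Call a finite-dimensional subspace $U\subset H$ *admissible with mass $p$* if:

- every element of $U$ is measurable with respect to the $\sigma$-field $\mathcal G(U)$ generated by $b$ and $SU$;
- all elements of $U$ vanish outside a common event of probability at most $p$.

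A *cluster about $x$* is a finite set $X\subset H$ with $\mathbb E\max_{x'\in X}|S(x'-x)|^2\le\alpha^3/144$.

**Lemma 2.4.** *Let $U$ be admissible with mass $p$, let $x\in U$, and let $X\subset U$ be a cluster about $x$. Then $U+\operatorname{span}\{\nabla f_0(x'):x'\in X\}$ is admissible with mass $p+3J\alpha$.*

*Proof:* For $x'\in X$, take $\varphi$ and $c_*$ from Lemma 2.1 at $P_{x'}$. With $\mathbb E_\gamma$ denoting integration over $\gamma$ alone,

$$\nabla f_0(x')=x'+\mathbb E_\gamma[\gamma\varphi(P_{x'})]+J^{-1}S^*\mathbb E_\gamma[\varphi(P_{x'})].$$

Both expectations are $\mathcal G(U)$-measurable. If $u\perp U$, then $Su$ is centered and independent of $\mathcal G(U)$. Thus the last term belongs to $U$, and the measurability condition is preserved.

Let $A$ be the event associated with $U$. Outside $A$ we have $P_{x'}=y_{x'}$, and the gradient vanishes there unless $y_{x'}>c_*-\alpha$.

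Let $q$ be the least number with $\Pr(P_x>q)\le(2J+3)\alpha$. Since $\|x'-x\|^2\le\alpha^3/144$, Chebyshev's inequality gives $\Pr(|P_{x'}-P_x|>\alpha)\le\alpha$. By Lemma 2.1(1), $c_*+\alpha\ge q$. All the new gradients therefore vanish outside

$$A\cup\{y_x>q-3\alpha\}\cup\Big\{\max_{x'\in X}|y_{x'}-y_x|>\alpha\Big\}.$$

The density of $y_x$ is at most $1$, and $y_x=P_x$ outside $A$. So this event has probability at most $p+(2J+3)\alpha+3\alpha+\alpha\le p+3J\alpha$. ∎

**Lemma 2.5.** *Let $\mathbf 1\in H$ be the constant function. Then $f_0(0)\le3$ and $f_0(-\mathbf 1)\le-13$. If $\Pr(x\ne0)\le1/4$, then $f_0(x)\ge-1$.*

*Proof:* Choosing $c_l=a$ and $\delta_l=\alpha$ for all $l$ gives

$$\Theta(P)\le a\sum_ll2^{-l}+\alpha^{-1}\mathbb E(P-a+\alpha)_++\alpha.$$

For $x=0$ take $a=1+\alpha$. For $x=-\mathbf 1$ take $a=-7$. In that case $P_x\le-8-S\mathbf 1/J$, so the middle term is at most $N^3e^{-J^2/8}$, which tends to zero. Also $\sum_ll2^{-l}\to2$.

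Finally, if $\Pr(x\ne0)\le1/4$, then $\Pr(P_x\ge0)\ge\Pr(Sx\ge0)-1/4\ge J\alpha$. Each bracket in the first sum of (7) is then at least $lc_l+J(-c_l)_+\ge0$. The second sum is at least $-\tau$. ∎

## 3. Lower bound for randomized methods

The rotation argument needs a finite-dimensional function that locally ignores, exactly, all small components in undiscovered directions. The function $f_0$ has neither property. We obtain both by finitely many local modifications.

Let $\tilde H=H\oplus\ell^2$, let $\pi$ be the projection onto $H$, and put

$$h_0(x)=f_0(\pi x)-\frac N2\|\pi x\|^2.$$

Say that a function $h$ on $\tilde H$ with Lipschitz gradient has *defect $e$* if $F=\frac N2\|\cdot\|^2+h$ satisfies

$$\lambda\circ\pi-e\le F''\le\bar\lambda\circ\pi+e$$

almost everywhere along every line with unit direction. Since $\lambda\le N\le\bar\lambda$, the function $h_0$ has defect $0$. We write $\Pi_W$ for the orthogonal projection onto $W$.

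**Lemma 3.1.** *Let $h$ have defect $e\le1$, let $W\subset\tilde H$ be finite-dimensional, and let $\epsilon>0$. Let $a_i\ge0$ be finitely many smooth, compactly supported functions on $W$ with $\sum_ia_i\le1$. There exist $\zeta>0$ and a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[\epsilon,\infty)$, with the following property.*

*If $W_i\supset W$ are finite-dimensional and $\operatorname{dist}(\nabla h,W_i)\le\zeta$ on $\operatorname{supp}a_i$, then*

$$h^+=h+\sum_i\chi_i\,(h\circ\Pi_{W_i}-h),\qquad\chi_i(x)=a_i(\Pi_Wx)\,\chi(\|x-\Pi_Wx\|),\tag{13}$$

*has defect $e+\epsilon$, and $|h^+-h|\le\epsilon$.*

*Proof:* We use a logarithmic cutoff. For any small $s_1>0$, a slowly varying function of $\log s$ gives a function $\chi$ that vanishes for $s\ge s_1$, equals $1$ on some $[0,s_0]$, and satisfies $s|\chi'|+s^2|\chi''|\le s_1$. Set $\zeta=s_0$. The implied constants below depend only on $N$ and the $a_i$.

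Let $s=\|x-\Pi_Wx\|$ and $r_i=h\circ\Pi_{W_i}-h$. On $\operatorname{supp}a_i$ we have $r_i=0$ and $\|\nabla r_i\|\le\zeta$. Hence, on $\operatorname{supp}\chi_i$,

$$\|\nabla r_i\|=O(\zeta+s),\qquad|r_i|=O(\zeta s+s^2).$$

The derivatives of $\chi$ vanish for $s<\zeta$. It follows that

$$2\|\nabla\chi_i\|\|\nabla r_i\|+\|\nabla^2\chi_i\||r_i|=O(s_1).$$

Up to this error, the second derivative of $\frac N2\|\cdot\|^2+h^+$ along a line is a convex combination of those of $F$ and of the functions

$$F(\Pi_{W_i}x)+\frac N2\|x-\Pi_{W_i}x\|^2.$$

Since $\lambda\le N\le\bar\lambda$, these functions obey the required bounds evaluated at $\Pi_{W_i}x$. On $\operatorname{supp}\chi_i$, both $x$ and $\Pi_{W_i}x$ lie within $s_1$ of the point $\Pi_Wx$ of a fixed compact set. By continuity of $\lambda$, the claim follows for small $s_1$. ∎

Put $T=\lfloor N^3/(12J)\rfloor$, so that $3J\alpha T\le1/4$.

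**Proposition 3.2.** *Let $R\ge1$. There are a finite-dimensional $V\subset\tilde H$ containing $\mathbf 1$, a function $h\in C^\infty(V)$, a number $\eta>0$, and finite families $\{\{0\}\}=\mathcal W_0\subset\dots\subset\mathcal W_T$ of subspaces of $V$ with the following properties.*

1. *At each point there is $\lambda\ge1$ such that $N$ and all eigenvalues of $N\,\mathrm{Id}+\nabla^2h$ lie in $[\lambda/2,\ 2\min\{K_0\lambda,\kappa_0\}]$.*
2. *$|h(x)-h_0(x)|\le1$ for $\|x\|\le R$.*
3. *If $W\in\mathcal W_t$, then $\pi W$ is admissible with mass $3J\alpha t$.*
4. *If $t<T$, $W\in\mathcal W_t$, $x\in W$ and $\|x\|\le R$, then some $W'\in\mathcal W_{t+1}$ contains $W$ and satisfies $h=h\circ\Pi_{W'}$ on the open ball $B(x,\eta)$.*

*Proof:* We create finitely many *nodes*. A node $v$ has a source $x_v\in\tilde H$ and a vector

$$w_v=\nabla h_0(x_v)+\sigma_ve_v,$$

where $\sigma_v>0$ and $e_v$ is a basis vector of $\ell^2$ used by no other node. For a set $D$ of nodes, let $W_D=\operatorname{span}\{w_v:v\in D\}$. Since $\nabla h_0$ takes values in $H$,

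$$W_D\cap e_v^\perp=W_{D\setminus\{v\}}.\tag{14}$$

We also create open balls $Z$, called *zones*, each with a node set $E(Z)$. Let $E(x)$ be the union of $E(Z)$ over the existing zones that contain $x$. Call $x$ *settled* if, near $x$, the current function $h$ depends only on the projection onto $W_{E(x)}$. The settled points form an open set.

**Construction.** Start with $h=h_0$ and $\mathcal N_0=\emptyset$. In round $t=0,\dots,T-1$, process all unprocessed subsets of $\mathcal N_t$ in order of increasing size. Then let $\mathcal N_{t+1}$ be the set of all nodes created so far. Number the processed sets $D_1,D_2,\dots$. Every set comes after its proper subsets. We maintain three properties.

- **(i)** A zone created for $D_k$ meets a space $W_D$ only if $D_k\subset D$.
- **(ii)** Once $D_k$ has been processed, every point of $W_{D_k}$ of norm at most $R$ is settled.
- **(iii)** For every $x$, $\nabla h(x)\in[0,1]\cdot\nabla h_0(x)+\mathbb Rx+W_{E(x)}$.

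To process $D_k$, let $C_k$ be the compact set of unsettled points of $W_{D_k}$ of norm at most $R$. By (ii) and (14), it avoids each hyperplane $e_v^\perp$ with $v\in D_k$. Choose $\rho_k>0$ smaller than its distance from these hyperplanes, with $\rho_k\le\rho_{k-1}/2$ if $k>1$, and with

$$16(|D_k|+1)\rho_k^2\le2^{-k}\alpha^3/144.\tag{15}$$

Cover $C_k$ by finitely many balls of radius $\rho_k/4$ centered in $C_k$. The new zones $Z_i$ are the concentric balls of radius $\rho_k$. They satisfy (i). On $W_{D_k}$, choose smooth $a_i\ge0$ supported in the concentric balls of radius $\rho_k/2$, with $\sum_ia_i\le1$ and with equality near $C_k$. Take $\zeta$ and $\chi$ from Lemma 3.1 for $\epsilon=\min\{\rho_k/2,2^{-k-1}\}$.

For each $i$, create nodes with $\sigma_v=\zeta/2$ whose sources form a finite net of $\operatorname{supp}a_i$. Take the net so fine that every value of $\nabla h_0$ on this support is within $\zeta$ of one of the new vectors. Let $E(Z_i)$ consist of:

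- the set $D_k$;
- the nodes just created for $i$;
- all sets $E(Z')$ for zones $Z'$ from earlier steps that meet $Z_i\cap W_{D_k}$.

By (iii), the spaces $W_i=W_{E(Z_i)}$ satisfy the hypothesis of Lemma 3.1. Replace $h$ by (13).

The support of $\chi_i$ lies in $Z_i$, and $\nabla\chi_i(x)\in\mathbb Rx+W_{D_k}$. Differentiating (13) therefore preserves (iii). Near $W_{D_k}$, the new function equals

$$\Big(1-\sum_ia_i\circ\Pi_{W_{D_k}}\Big)h+\sum_i(a_i\circ\Pi_{W_{D_k}})\,(h\circ\Pi_{W_i}).$$

So the points of $C_k$ become settled, and the settled points of $W_{D_k}$ remain so. By (i), nothing changes near points of previously processed spaces. This proves (ii).

At the end, $h$ has defect $1/2$ and $|h-h_0|\le1/2$.

**Information revealed at one point.** Induction on $k$, using (i), gives the following. Let $Z$ be created at step $k$, and let $v\in E(Z)\setminus D_k$. Then $v$ was created at a step $j\le k$ with $D_j\subset D_k$, and

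$$\|x_v-x\|\le2(\rho_j+\dots+\rho_k)\le4\rho_j\qquad(x\in Z).$$

Now let $t<T$, $D\subset\mathcal N_t$ and $x\in W_D$. By (i), each $v\in E(x)\setminus D$ was created at a step $j$ with $D_j\subset D$. Thus $v\in\mathcal N_{t+1}$ and $x_v\in W_D$.

For fixed $j$, the vectors $\pi(x_v-x)$ have norm at most $4\rho_j$ and span a space of dimension at most $|D_j|+1$. The expected maximum of $|S\pi(x_v-x)|^2$ over them is at most $16(|D_j|+1)\rho_j^2$. By (15), the points $\pi x_v$, $v\in E(x)\setminus D$, form a cluster about $\pi x$.

Define

$$\mathcal W_t=\{W_D:\ D\subset\mathcal N_t,\ \pi W_D\text{ is admissible with mass }3J\alpha t\}.$$

Since $\pi w_v=\nabla f_0(\pi x_v)-N\pi x_v$, Lemma 2.4 shows that $W_D\in\mathcal W_t$ implies $W_{D\cup E(x)}\in\mathcal W_{t+1}$.

**Restriction and smoothing.** Restrict $h$ to $V=W_{\mathcal N_T}+\mathbb R\mathbf 1$. By (ii) and the Lebesgue number lemma, there is one $\eta>0$ such that, for each $W$ and $x$ in item 4, some $W'\in\mathcal W_{t+1}$ contains $W$ and satisfies $\nabla h\in W'$ on $B(x,2\eta)$.

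Convolve $h$ with a smooth probability density on $V$ supported in $B(0,\eta)$. Then $\nabla h\in W'$ on $B(x,\eta)$, which gives item 4. Averaging the curvature bounds gives item 1. If the support is small enough, item 2 holds too. ∎

A *randomized method* chooses each query as a measurable function of a random seed and the earlier answers. An answer consists of the value and all derivatives at the query. The output counts as a query. We write $f^*=\min f$.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For all $\kappa\ge K\ge2$ there are $n$ and $f\in\mathcal F(K,\kappa)$ on $\mathbb R^n$ such that the statements below hold with*

$$T_*=c\,\frac{\min\{K^{3/5},\kappa^{1/2}\}}{\log^9K}.$$

1. *Every sequence with $x_1=0$ and $x_{t+1}\in\operatorname{span}\{\nabla f(x_1),\dots,\nabla f(x_t)\}$ satisfies*
$$f(x_t)-f^*\ge\tfrac12(f(0)-f^*)\qquad\text{for all }t\le T_*.\tag{16}$$
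2. *Let $O$ be a uniformly random orthogonal matrix. For every randomized method applied to $f\circ O$, the queries satisfy (16) for $f\circ O$ with probability at least $0.99$.*

*Proof:* Take $h$ and $V$ from Proposition 3.2, with $R$ specified below. For an isometry $U:V\to\mathbb R^n$, put

$$F_U(X)=\frac N2\|X\|^2+h(U^TX).$$

Its Hessians have eigenvalues in $[1/2,L]$, where $L=2\kappa_0$, and condition numbers at most $4K_0$.

**Distant queries.** Item 2 of the proposition and convexity bound $|F_U(0)|$ and $\|\nabla F_U(0)\|$ in terms of $N$ alone. So there is $R_0\ge1$, independent of $R$, $n$ and $U$, with

$$-LR_0^2\le F_U(X)\le L(\|X\|^2+R_0^2),\qquad\|\nabla F_U(X)\|\le L(\|X\|+R_0).$$

Take $R=3R_0$. Fix a smooth convex function $\psi$ with $\psi(s)=0$ for $s\le-1$ and $\psi(s)=s$ for $s\ge1$. Put

$$B(X)=L(2\|X\|^2-4R_0^2),\qquad G_U=F_U+LR_0^2\,\psi\Big(\frac{B-F_U}{LR_0^2}\Big).$$

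Then $G_U\ge F_U$, with equality for $\|X\|\le R_0$. Also $G_U=B$ for $\|X\|\ge\sqrt6R_0$.

The Hessian of $G_U$ is $(1-\psi')\nabla^2F_U+4L\psi'\,\mathrm{Id}$ plus a positive semidefinite term of norm at most $CL\psi''$. Since $\psi'\ge0$ has a bounded second derivative, $\psi''\le C\sqrt{\psi'}$. The extra term therefore has norm at most $C\sqrt L(1+L\psi')$, while the least eigenvalue is at least $c(1+L\psi')$. As $\sqrt L\le CK_0$, we conclude that $2G_U$ satisfies (5) with the constants $CK_0$ and $C\kappa_0$.

**Values.** By Lemma 2.5, $G_U(0)\le4$ and $\min G_U\le G_U(-U\mathbf 1)\le-12$. So (16) holds at every point where $G_U\ge-2$. This includes all points of norm greater than $R$.

It also includes every $X$ with $\|X\|\le R$ and $h(U^TX)=h(x')$, where $x'=\Pi_WU^TX$ for some $W\in\mathcal W_T$. Indeed, $\pi x'$ vanishes outside an event of probability at most $1/4$, so

$$G_U(X)\ge\frac N2\|x'\|^2+h(x')\ge f_0(\pi x')-1\ge-2.\tag{17}$$

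**Statement 1.** Fix $U$ and let $f=2G_U$. By item 4 and induction, the first $t$ points and gradients lie in $UW_t$ for some $W_t\in\mathcal W_t$. Hence (16) holds for $t\le T$.

**Statement 2.** Rotating $f$ uniformly amounts to choosing $U$ uniformly. Fix the seed of the method, and define a simulated run starting from $W_0=\{0\}$.

- If $\|X_t\|>R$, answer using $B$ and keep $W_t=W_{t-1}$.
- Otherwise let $W_t$ be the first space, in a fixed ordering, that satisfies item 4 for $W_{t-1}$ and $x_t=\Pi_{W_{t-1}}U^TX_t$. Answer using the formula for $G_U$ with $h\circ\Pi_{W_t}$ in place of $h$.

For each space $W$, the event $\{W_{t-1}=W\}$ is determined by the restriction $U|_W$. On that event, so is $X_t$. Given this restriction, $U$ maps $V\ominus W$ by a uniform isometry into $(UW)^\perp$. With $d=\dim V$, a query of norm at most $R$ therefore satisfies

$$\mathbb E\big[\|U^TX_t-x_t\|^2\ \big|\ W_{t-1},\,U|_{W_{t-1}}\big]\le\frac{R^2d}{n-d}.$$

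Choose $n\ge d+100TR^2d/\eta^2$. With probability at least $0.99$, all such queries with $t\le T$ satisfy $\|U^TX_t-x_t\|<\eta$. On this event, item 4 shows that every simulated answer is the true answer. The two runs then coincide, and (17) applies. Averaging over the seed proves statement 2 for $t\le T$.

**Choice of $N$.** Take the largest $N$ with $CJ^{12}N^5\le K$ and $CN^6\le\kappa$. For large $K$, this gives $T\ge T_*$. For bounded $K$, a small constant $c$ makes $T_*<1$. ∎

## 4. Proposed method, algorithm and convergence analysis

We now show that the exponent $3/5$ is attained. The notation of Sections 2 and 3 is no longer in force. In this section $F$ is a convex $C^1$ function satisfying (4) with $0<\mu\le1$, and an evaluation returns a value and a gradient.

The method keeps a row of points spaced along a unit vector $\xi$ and repeatedly averages neighbors. A row of $p$ points needs about $p^2$ sweeps, as in the diffusion behind the overhang problem [16]. Rejected trial points drive a perceptron update [17].

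The inputs are a center $c'$, a level $\lambda$, lengths $0<\ell\le\rho$, and numbers $0<\eta\le M$. Put $A=\rho/\ell$ and

$$p=\lceil(A/\mu)^{2/5}\rceil+1,\quad\Gamma=\lceil\ln(12M/\eta)\rceil,\quad\tau=p^{-2},\quad s=\frac{\ell}{2p\Gamma},\quad r=\frac{\mu s}{36},\quad\nu=\frac{(1-\tau)r}\tau.$$

Let $\hat g(x)$ be the normalized projection of $\nabla F(x)$ onto $\xi^\perp$, or zero if that projection vanishes.

**Algorithm 1.** Row averaging method.

- **Step 1:** Set $v=0$ and $x_i^0=c_i=c'+is\xi$ for $|i|\le p\Gamma$. The two end points stay fixed. Perform Steps 2–4 for $k=0,\dots,p^2\Gamma-1$ and each $|i|<p\Gamma$.
- **Step 2:** Set $\bar x=\frac12(x_{i-1}^k+x_{i+1}^k)$, $\bar F=\frac12(F(x_{i-1}^k)+F(x_{i+1}^k))$ and $a=\bar x-r\hat g(\bar x)$.
- **Step 3:** Set $y=(1-\tau)a+\tau(c_i+v)$. If $F(y)\le(1-\tau)\bar F+\tau\lambda$, accept $x_i^{k+1}=y$ and move to the next index.
- **Step 4:** Otherwise replace $v$ by $v-\nu\hat g(y)$ and repeat Step 3. Declare failure once the total number of rejections exceeds $\rho^2/\nu^2$.
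- **Step 5:** Return $x_0^{p^2\Gamma}$.

**Lemma 4.1.** *If $\|u\|\le\mu\|d\|/18$, then*

$$F(x+u)\le\tfrac12\big(F(x+d)+F(x-d)\big)+\nabla F(x)^Tu.$$

*Proof:* Let $D(u)=F(x+u)-F(x)-\nabla F(x)^Tu\ge0$ and $e=\max\{D(d),D(-d)\}$. Suppose $D(u)>e$, and put $z=(3u+d)/2$. Since $u=\frac23z-\frac13d$, convexity gives $D(z)>e\ge D(d)$.

Hence $q=\nabla D(z)$ satisfies $q^T(z-3u)=q^T(d-z)<0$. By (4), $\mu\|z\|<3\|u\|$, so $\|u\|>\mu\|d\|/9$. Thus, for $\|u\|\le\mu\|d\|/18$,

$$D(u)\le\tfrac12D(2u)\le\tfrac12e\le\tfrac12(D(d)+D(-d)).\qquad∎$$

**Lemma 4.2.** *Suppose that $F(c_i)\le\lambda+2M$ for all $i$. Algorithm 1 uses $O(\Gamma^2(A/\mu)^{6/5})$ evaluations, and any point it returns has value at most $\lambda+\eta/2$. It does not fail if some $v^*\perp\xi$ with $\|v^*\|\le\rho$ satisfies $F(c_i+v^*)\le\lambda$ for all $i$.*

*Proof:* There are at most $2p^3\Gamma^2$ acceptances, and $\rho/\nu\le144\Gamma A/(\mu p)$. This gives the cost.

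The numbers $e_i^k=F(x_i^k)-\lambda$ satisfy $e_i^{k+1}\le\frac{1-\tau}2(e_{i-1}^k+e_{i+1}^k)$. Since $(1-\tau)\cosh(1/p)\le1$, induction gives

$$e_i^k\le2M\Big[(1-\tau)^k+\frac{\cosh(i/p)}{\cosh\Gamma}\Big].$$

At the output this is at most $6M\exp(-\Gamma)\le\eta/2$.

All displacements are orthogonal to $\xi$, so $\|x_{i+1}^k-x_{i-1}^k\|\ge2s$. By Lemma 4.1, $F(a+u)\le\bar F$ whenever $u\perp\xi$ and $\|u\|\le r$. If $y$ is rejected, then $(1-\tau)(a+u)+\tau(c_i+v^*)$ has a smaller value than $y$. Therefore

$$\nabla F(y)^T\big[(1-\tau)u+\tau(v^*-v)\big]<0.$$

Taking $u=0$ shows that $\hat g(y)\ne0$. Taking $u=r\hat g(y)$ gives $\hat g(y)^T(v-v^*)>\nu$. So each rejection reduces $\|v-v^*\|^2$ by at least $\nu^2$. ∎

**Proposition 4.3.** *Suppose that $|F-F(c)|\le M$ on the ball of radius $2\rho$ about a point $c$, and let*

$$\lambda^*=\min_{\|z-c\|\le\rho}\ \max_{|t|\le\ell}F(z+t\xi).$$

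*A point with value at most $\lambda^*+\eta$ can be found in $O(A^{11/5}\Gamma^3\mu^{-6/5})$ evaluations.*

*Proof:* For a level $\lambda\in[F(c)-M,F(c)+M]$, run Algorithm 1 from each of the $O(A)$ centers $c'=c+k\ell\xi$ with $k$ an integer and $|k\ell|\le\rho+\ell/2$.

One center has its $\xi$-coordinate within $\ell/2$ of that of an optimal $z$. If $\lambda\ge\lambda^*$, this run does not fail: take for $v^*$ the projection of $z-c$ onto $\xi^\perp$. So we either obtain a value at most $\lambda+\eta/2$ or learn that $\lambda<\lambda^*$. Bisection on $\lambda$ to accuracy $\eta/2$, with $c$ as the initial candidate, takes $O(\Gamma)$ rounds. ∎

It remains to find a good direction $\xi$. We do this by doubling a descent segment, and then apply the recursive regularization of Allen-Zhu [18].

**Theorem 4.4.** *There is a deterministic method that, given $K$, $\kappa$ and a point $x$, halves the gradient norm of any $f\in\mathcal F(K,\kappa)$ in $O(K^{3/5}\log^9\kappa)$ evaluations. Consequently it halves the optimality gap in $O(K^{3/5}\log^{10}\kappa)$ evaluations.*

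*Proof:* Let $G=\|\nabla f(x)\|>0$, $B=10^4\lceil\log_2\kappa\rceil$ and $q=\lceil\log_2(2\kappa B)\rceil$. Then $264(q+1)\le B/2$. All functions below have pointwise condition number at most $K$, so they satisfy (4) with $\mu=K^{-1/2}$.

**Finding a segment.** Start with $y=x-\nabla f(x)/\kappa$ and $D=G^2/(2\kappa)$. We maintain $f(y)\le f(x)-D$. By convexity, $\|y-x\|\ge D/G$. So, with $\xi=(y-x)/\|y-x\|$, we have $f\le f(x)$ on the segment $I=[x,x+(D/G)\xi]$.

Apply Proposition 4.3 to $f$ with $c=x$, $\rho=BD/G$, $\ell=D/(4G)$ and $\eta=D$. If the output has value at most $f(x)-2D$, take it as $y$, double $D$, and repeat. Since $D\le f(x)-f^*\le G^2/2$, this happens at most $\log_2\kappa$ times.

When it stops, $f>f(x)-6D$ on the ball of radius $\rho$ about $x$. Otherwise a point $z$ violating this bound would give a segment $(z+I)/2$ with values at most $f(x)-3D$, and the test would have succeeded. By convexity,

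$$f(z)\ge f(x)-6D\max\{1,\|z-x\|/\rho\}\quad\text{for all }z.\tag{18}$$

**Reducing the gradient.** Put $D_j=2^{-j}D$, $\rho_j=2^{-j}\rho$, $\sigma_j=12D_j/\rho_j^2$ and $y_0=x$. Let $z_j$ minimize

$$F_j=f+\sum_{i\le j}\frac{\sigma_i}2\|\cdot-y_i\|^2.$$

We maintain $F_j(y_j)\le F_j(z_j)+6D_j$, which holds for $j=0$ by (18). To continue, it suffices to find $y_{j+1}$ with $F_j(y_{j+1})\le F_j(z_j)+3D_j$.

Suppose this has been done up to index $j$. Strong convexity gives $\|y_j-z_j\|\le\rho_j$, and $\|y_{i+1}-y_i\|\le2\rho_i$ for $i<j$. Hence $\|z_j-y_i\|\le4\rho_i$, and

$$\|\nabla f(z_j)\|\le\sum_{i\le j}4\sigma_i\rho_i=48(j+1)D/\rho\le G/10\qquad(j\le q).\tag{19}$$

For $u\in I-z_j$ we have $\|u\|\le5\rho$. By (18) and (19),

$$f(z_j+u)-f(z_j)-\nabla f(z_j)^Tu\le24D+240(j+1)D\le BD/2.$$

With $\theta=2^{-j}/B$, convexity now gives

$$F_j(z_j+\theta u)-F_j(z_j)\le\theta BD/2+25\sigma_j\theta^2\rho^2\le D_j.$$

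These points form a segment parallel to $\xi$, of half-length $\rho_j/(2B^2)$, centered within $2\rho_j$ of $y_j$. Proposition 4.3, with $A=4B^2$ and $\eta=D_j$, supplies $y_{j+1}$. Finally,

$$\|\nabla f(y_q)\|\le G/10+\kappa\rho_q\le G/2.$$

**Cost.** In every call, the Hessian bounds permit $M=C\kappa B^2\eta$ for an absolute constant $C$. Thus $\Gamma=O(\log\kappa)$. There are $O(\log\kappa)$ calls, each with $A=O(\log^2\kappa)$, which proves the first claim. The second follows by repeating $O(\log\kappa)$ times, since $\|\nabla f\|^2/(2\kappa)\le f-f^*\le\|\nabla f\|^2/2$. ∎

## 5. Application to CG methods and regression models

Started at the origin, every iteration (2) stays in the span of its gradients. Theorem 3.3(1) therefore applies to any choice of $\alpha_k$, $\theta_k$ and $\beta_k$, including choices made with full knowledge of $f$. It bounds the number of iterations, however much work the line search does. It also covers restarts, the three-term directions of [4], and exact minimization over the span of all previous gradients. One function is hard for all of these methods.

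In particular, take $\kappa\ge K^{6/5}$ and run FMSD with $\mu\le2\sqrt K/(K+1)$ on this function. The denominator in (3) always equals $d_{k-1}^Tq_{k-1}$, as it would on a quadratic with condition number $K$. Yet halving the gap takes at least $cK^{3/5}/\log^9K$ iterations, and no other parameter formula avoids this.

The class (5) also contains robust regression models. Suppose that one trend, with a design matrix $X$ of full column rank, is fitted to several regional series $y_j$ by minimizing

$$f(u)=\tfrac12\|u\|^2+\sum_jw_j\big(1+\|Xu-y_j\|^2\big)^{p/2},\qquad w_j>0,\quad1<p\le2.$$

The Hessian of $(1+\|v\|^2)^{p/2}$ has norm at most $p$ and condition number at most $1/(p-1)$. So (5) holds with

$$K=\frac{\operatorname{cond}(X^TX)}{p-1},\qquad\kappa=1+p\|X\|^2\sum_jw_j.$$

The weights and the number of series enter the evaluation bound of Theorem 4.4 only through logarithms. The lower bound concerns the worst case over the whole class and makes no claim about this particular model.

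## 6. Conclusions

Theorems 3.3 and 4.4, together with Nesterov's bound, determine the dimension-free cost of halving the gap on $\mathcal F(K,\kappa)$. For randomized and deterministic methods alike, it is $\min\{K^{3/5},\kappa^{1/2}\}$ up to powers of $\log\kappa$. When $\kappa\ge K^{6/5}$, the rate $\sqrt K$ of linear CG cannot be recovered by new parameters, better line searches, randomization or higher derivatives.

We have not optimized the logarithmic factors. The dimension in Theorem 3.3 is enormous, and we do not know whether the same randomized bound holds in dimension polynomial in $K$. Algorithm 1 stores a row of vectors and serves to establish the exponent; we make no claim about its practical speed.
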